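\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{A Two-Thirds Law for the Ancestors of\\ Controlled Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled sequential Monte Carlo learns a policy under which the particle weights are almost constant, and it has been observed to reduce path degeneracy markedly. We determine how the number of surviving ancestors depends on the accuracy of the policy, when systematic resampling is applied at every step and the particles are never reordered. For strongly mixing models with non-degenerate regression residuals of size $\eps$, the expected number of distinct initial ancestors of $N$ particles after $T$ steps has order $1+N/\max\{1,(\eps T)^{2/3},\eps^2T\}$, uniformly in $N$, $T$ and $\eps$. In the range $\eps^{-1}\ll T\ll\eps^{-4}$, while many ancestors remain, we obtain the exact asymptotics in terms of effective sample sizes. The family sizes then follow a Weibull law of shape $3/2$, so the genealogy is not a time change of Kingman's coalescent. For independent proposals, no unbiased resampling rule retains more ancestors on average, and shuffling the particles can lose an unbounded factor.
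\end{abstract}

\noindent{\small\textbf{Keywords}: State space models, path degeneracy, systematic resampling, genealogies, twisted Feynman--Kac models, smoothing.}

\section{Introduction}

A sequential Monte Carlo (SMC) method with $N$ particles returns $N$ paths that approximate a smoothing distribution. Because of resampling, these paths share few ancestors at early times. The number of distinct ancestors limits the quality of the approximation and determines the memory needed to store it.

The controlled SMC method of Heng, Bishop, Deligiannidis and Doucet \cite{HBDD}, like the iterated auxiliary particle filter \cite{GJL}, twists the model by a policy fitted through regression. In an experiment with $3000$ observations and $1024$ particles, three refinements of the policy multiplied the number of distinct initial ancestors by $63$ \cite[Section 6.1]{HBDD}. A good policy cannot explain this by itself. Under multinomial resampling, even the optimal policy produces a Wright--Fisher genealogy, which keeps of order $1+N/T$ ancestors over $T$ steps. The experiment uses systematic resampling, under which the optimal policy keeps all $N$. We ask what lies in between: how many ancestors are kept by a policy whose regression residuals have size $\eps$?

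Two answers suggest themselves. Each step removes a fraction of order $\eps$ of the particles, which points to $N/(\eps T)$. The weights have variance of order $\eps^2$, which points to $N/(\eps^2T)$. We show that both are wrong for $\eps^{-1}\ll T\ll\eps^{-4}$, where the order is $1+N/(\eps T)^{2/3}$. The reason is that systematic resampling keeps relatives next to each other, so that their rounding errors cancel.

Earlier work on SMC genealogies treats other regimes. For multinomial resampling, \cite{JMR} bounds the expected size of the ancestral tree by $T+CN\log N$, and remarks that systematic resampling with constant weights causes no degeneracy. Convergence of a fixed number of lineages to Kingman's coalescent, for a fixed model as $N\to\infty$, is studied in \cite{KJJS}. It is extended in \cite{BJJK} to stochastic rounding schemes, including systematic resampling, under a random assignment condition that can be enforced by shuffling the offspring; see \cite{KJJS2} for a corrected and more general theory. Nearly constant weights are the subject of \cite{CSSV}, where $N$ is fixed and instantaneous resampling rates are computed in a continuous time limit, for systematic resampling after a partial sort of the weights. It is known that systematic resampling depends on the order of the particles \cite{DCM}, and that it can be inconsistent for an unfavourable order \cite{GCW}. We are not aware of an earlier result that gives the number of ancestors as a function of the accuracy of a twisting policy.

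We make three contributions. Theorem \ref{thm:order} gives matching upper and lower bounds for all $N$, $T$ and $\eps$. Theorem \ref{thm:limit} gives the exact constant and the distribution of family sizes in the two-thirds regime. Proposition \ref{prop:opt} shows, for independent proposals, that no unbiased resampling rule does better, and that shuffling brings the count down to at most order $1+N/(\eps T)$. Like the bounds of \cite{JMR}, our theorems need strong assumptions; we discuss their scope in Section \ref{sec:ssm}.

Section \ref{sec:setup} describes the algorithm, Section \ref{sec:analysis} states the results and Section \ref{sec:ssm} specializes them to state space models. The proofs are in the Supplementary Material that follows.

\section{Twisted models and systematic resampling}\label{sec:setup}

\subsection{Notation}

We write $[a:b]=\{a,\ldots,b\}$, $\{z\}$ for the fractional part of a real number $z$, and $\osc f=\sup f-\inf f$. For a measure $\mu$ and a Markov kernel $M$ on a measurable space $\mathsf X$, we set $\mu(f)=\int f\,d\mu$ and $M(f)(x)=\int f(y)M(x,dy)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the constant $\kappa$ of Theorem \ref{thm:order}. We write $a\asymp b$ if $cb\le a\le Cb$.

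\subsection{Twisted Feynman--Kac models}

Consider a Feynman--Kac model \cite{DM} with initial distribution $\mu$, Markov kernels $M_1,\ldots,M_T$ and positive potentials $G_0,\ldots,G_T$ on $\mathsf X$. It is convenient to put $M_0(x,\cdot)=\mu$. A policy $\psi=(\psi_t)_{t\in[0:T]}$ is a sequence of bounded positive functions on $\mathsf X$. It defines the twisted kernels and potentials
\[
M_t^\psi(x,dy)=\frac{M_t(x,dy)\psi_t(y)}{M_t(\psi_t)(x)},\qquad
G_t^\psi=\frac{G_t\,M_{t+1}(\psi_{t+1})}{\psi_t},\qquad t\in[0:T],
\]
where $M_{T+1}(\psi_{T+1})=1$ and an irrelevant constant factor in $G_0^\psi$ is omitted. If $\psi$ is produced by controlled SMC, then $-\log G_t^\psi$ is, up to a constant, the residual of the last regression at time $t$ \cite[Section 4.3]{HBDD}. We regard $\psi$ as fixed, which amounts to conditioning on the runs used to learn it.

The predictive distributions of the twisted model are given by $\nu_0=M_0^\psi(x,\cdot)$ and $\nu_{t+1}(f)=\nu_t(G_t^\psi M_{t+1}^\psi(f))/\nu_t(G_t^\psi)$. We define $\sigma_t\ge0$ by
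\[
\sigma_t^2=\Var_{\nu_t}(G_t^\psi)/\nu_t(G_t^\psi)^2 ,
\]
so that $1/(1+\sigma_t^2)$ is the population value of the relative effective sample size (ESS) at time $t$.

\subsection{Systematic resampling}

The $\psi$-twisted SMC method with systematic resampling \cite{CCF} performs the following steps for $t\in[0:T]$, starting from arbitrary points $\check X_0^1,\ldots,\check X_0^N$.
\begin{enumerate}
\item Draw $X_t^n\sim M_t^\psi(\check X_t^n,\cdot)$ independently for $n\in[1:N]$.
\item Set $\bar G_t=N^{-1}\sum_nG_t^\psi(X_t^n)$, $w_t^n=G_t^\psi(X_t^n)/\bar G_t$ and $S_t^n=w_t^1+\cdots+w_t^n$, with $S_t^0=0$.
\item Draw $U_t$ uniformly on $[0,1)$ and set $O_t^n=\lfloor S_t^n+U_t\rfloor-\lfloor S_t^{n-1}+U_t\rfloor$.
\item Let $A_t^1\le\cdots\le A_t^N$ list each index $n$ exactly $O_t^n$ times, and set $\check X_{t+1}^n=X_t^{A_t^n}$.
\end{enumerate}
The increasing order in step 4 is the one returned by the usual implementation.

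\begin{defn}(Families and ancestors)
The family founded by a set $B_s\subset[1:N]$ at time $s$ is the sequence $B_{t+1}=\{n:A_t^n\in B_t\}$, $t\in[s:T]$. Its size is $K_t=|B_t|$. For $0\le s\le t\le T+1$, let $K_{s,t}^i$ be the size at time $t$ of the family founded by $\{i\}$ at time $s$, and let
\[
D_{s,t}=\#\{i\in[1:N]:K_{s,t}^i>0\}.
\]
\end{defn}

Thus $D_{s,T+1}$ is the number of distinct time $s$ ancestors of the $N$ output paths. The count $D_{s,t}$ is non-increasing in $t$ and non-decreasing in $s$.

\section{Analysis}\label{sec:analysis}

\subsection{Number of ancestors}\label{sec:order}

For $r\ge0$, put
\[
\ell(r)=\max\{1,(\eps r)^{2/3},\eps^2r\}.
\]

\begin{thm}\label{thm:order}
Let $\kappa\ge1$ and $\eps\in(0,1]$. Suppose that for each $t\in[0:T]$:

\textbf{[A1]} there is a probability measure $\lambda_t$ such that $\kappa^{-1}\lambda_t\le M_t^\psi(x,\cdot)\le\kappa\lambda_t$ for all $x\in\mathsf X$;

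\textbf{[A2]} $\osc\log G_t^\psi\le\kappa\eps$;

\textbf{[A3]} the law of $\log G_t^\psi$ under $\lambda_t$ dominates $\kappa^{-1}$ times the uniform distribution on some interval of length $\eps/\kappa$.

Then, for all $N\ge1$ and $0\le s\le t\le T+1$,
\[
c\Big(1+\frac{N}{\ell(t-s)}\Big)\le\E D_{s,t}\le C\Big(1+\frac{N}{\ell(t-s)}\Big).
\]
\end{thm}

Assumption A1 is the usual strong mixing condition. Assumptions A2 and A3 say that the residuals have exact order $\eps$ and that their law has a continuous component. The theorem identifies three phases. A positive fraction of the ancestors survives for $\eps^{-1}$ steps. The fraction then decays like $(\eps r)^{-2/3}$ in the number of steps $r$, until $r$ reaches $\eps^{-4}$. After that it decays like $(\eps^2r)^{-1}$. The description applies until only boundedly many ancestors remain.

The exponent has a simple heuristic explanation. A family of size $k$ occupies an interval of indices, so its offspring numbers telescope: its next size is its total weight, rounded once. That weight differs from $k$ by about $\eps\sqrt k$. While this is less than one, the size changes by $\pm1$ with probability of order $\eps\sqrt k$. The variance per step is therefore $\eps\sqrt k$, whereas rounding each member independently would give $\eps k$. A surviving family reaches size $k$ in $r$ steps when $k^2\approx r\eps\sqrt k$, that is, when $k\approx(\eps r)^{2/3}$. For $k>\eps^{-2}$, the variance $\eps^2k$ of the total weight takes over.

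The proof has to deal with the fact that weights are inherited through the states, so that the size of a family is neither a martingale nor a Markov chain. We correct it using the optimal refinement of $\psi$ from \cite[Proposition 1]{HBDD}. The correction has its own rounding errors, which do not telescope and are all driven by one uniform variable. We control them by a Fourier estimate.

\subsection{Limit theorem}\label{sec:limit}

In the middle phase, the model enters the leading term only through its ESS.

\begin{thm}\label{thm:limit}
Consider a sequence of models, policies and parameters $(N,T,\eps)$ that satisfy A1--A3 with a common $\kappa$, and along which
\[
\eps T\to\infty,\qquad \eps^4T\to0,\qquad \eps T/N^{3/2}\to0 .
\]
Let $L=\big(\frac98\sqrt{2/\pi}\,\sum_{t=0}^T\sigma_t\big)^{2/3}$. Then, for every $x\ge0$,
\begin{equation}\label{eq:weibull}
\frac LN\,\E\,\#\{i:K_{0,T+1}^i>xL\}\longrightarrow\frac{\exp(-x^{3/2})}{\Gamma(5/3)} .
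\end{equation}
In particular,
\begin{equation}\label{eq:constant}
\E D_{0,T+1}\sim\frac{(4\pi/3)^{1/3}}{\Gamma(2/3)}\;N\Big(\sum_{t=0}^T\sigma_t\Big)^{-2/3}.
\end{equation}
\end{thm}

The constant in \eqref{eq:constant} is approximately $1.19$. The first two conditions place $T$ in the middle phase, and the third says that the expected number of ancestors diverges. By \eqref{eq:weibull}, the sizes of the surviving families, in units of $L$, follow a Weibull law of shape $3/2$. In Kingman's coalescent with many blocks the rescaled block sizes are exponential, on any clock. The two genealogies therefore differ in shape as well as in speed.

\subsection{Optimal resampling}\label{sec:opt}

An \emph{unbiased rule} replaces steps 3 and 4 by any way of drawing $A_t\in[1:N]^N$ under which particle $n$ has $w_t^n$ offspring on average, conditionally on everything generated so far. The rule may reorder the particles and may use their whole genealogy. The offspring are given equal weights at every step.

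\begin{prop}\label{prop:opt}
Suppose that $M_t^\psi(x,\cdot)$ does not depend on $x$, for each $t\in[0:T]$.
\begin{enumerate}
\item For all $N$, $T$ and every concave function $f$ on $[0:N]$, steps 3 and 4 maximize $\E\sum_if(K_{0,T+1}^i)$ among unbiased rules. In particular, they maximize $\E D_{0,T+1}$.
\item Assume also A1--A3 and $\kappa\eps\le\log2$. If the entries of each $A_t$ in step 4 are shuffled by an independent uniform permutation, then $\E D_{0,T+1}\le1+N/(1+c\eps T)$.
\end{enumerate}
\end{prop}

By the first part, no unbiased rule can improve the order in Theorem \ref{thm:order} uniformly over the models covered there. By the second part, shuffling costs a factor of order at least $(\eps T)^{1/3}$ in the middle phase and $\eps^{-1}$ in the last one, provided $N\ge\eps T$. Shuffling does not alter the law of the offspring numbers at any step of these models. Hence no quantity computed from that law alone, such as a resampling rate, determines the order of the number of ancestors.

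\section{Application to state space models}\label{sec:ssm}

Take the bootstrap particle filter as the uncontrolled method, so that $M_t$ is the transition kernel of the latent chain and $G_t$ is the likelihood of an observation. If the untwisted kernels satisfy A1 with constant $\kappa_0$, then the twisted kernels satisfy it with constant $\kappa_0^2$, for every policy. Assumptions A2 and A3 concern the residuals. For example, they hold on $\mathsf X=[0,1]^d$ if, uniformly in $t$, the measure $\lambda_t$ has a density bounded below, and $\eps^{-1}\log G_t^\psi$ has bounded first and second derivatives and oscillation bounded below. Indeed, some partial derivative is then bounded away from zero on a small box, and a change of variables in that coordinate gives A3.

Formula \eqref{eq:constant} converts the ESS, which is already monitored in \cite{HBDD}, into a prediction of path diversity. It also quantifies the return on policy refinement. Within the middle phase, dividing the residuals by ten divides the variance of the weights by about $100$, but multiplies the number of ancestors by only about $4.6$.

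Summing Theorem \ref{thm:order} over $s$ gives the expected size of the stored ancestral tree:
\[
\sum_{s=0}^T\E D_{s,T+1}\asymp
\begin{cases}
T+N\eps^{-2/3}T^{1/3}, & \eps^{-1}\le T\le\eps^{-4},\\
T+N\eps^{-2}\big(1+\log(\eps^4T)\big), & T\ge\eps^{-4}.
\end{cases}
\]
In particular, the multinomial bound $T+CN\log N$ of \cite{JMR} does not carry over with a constant independent of the policy.

To indicate the scale, take $N=1024$, $T+1=3000$ and a hypothetical ESS of $99.9\%$ at all times. The right-hand side of \eqref{eq:constant} is then about $59$. This is an illustration and not an analysis of the experiment in \cite{HBDD}, whose Gaussian autoregression violates A1. We have not treated such models, nor potentials that depend on two consecutive states, as in the samplers of \cite{HBDD} for static models. The exact constant in the last phase is also left open.

\appendix
\section*{Supplementary material}

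From now on we drop the superscript $\psi$, so that $M_t$ and $G_t$ denote the twisted kernels and potentials. Assumptions A1--A3 are in force in Sections \ref{app:prelim}--\ref{app:limit}. Let $\F_t$ be generated by everything drawn before time $t$, and let $\F_t^+$ be generated by $\F_t$ and $X_t^1,\ldots,X_t^N$. Put $\rho=1-1/\kappa$; by A1, $\osc M_t(f)\le\rho\osc f$. We use two standard facts, in which the constants are universal.
\begin{itemize}
\item[(F1)] A log-concave density on $\mathbb R$ with mean $m$ and variance $v$ is at most $Cv^{-1/2}\exp(-c|x-m|/\sqrt v)$ at $x$. It is at most $v^{-1/2}$ by \cite[Lemma 5.5]{LV}, and the decay follows from Chebyshev's inequality and log-concavity.
\item[(F2)] If $\Xi$ is a sum of independent centred variables bounded by $b$, then $\big|\E|\Xi|-\sqrt{2\Var(\Xi)/\pi}\big|\le Cb$. This is the Berry--Esseen bound in Wasserstein distance \cite[Chapter 4]{CGS}, applied to the function $|\cdot|$.
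\end{itemize}

\section{Preliminary estimates}\label{app:prelim}

Define $H_{T+1}=1$ and, backwards in time, $\phi_t=G_tH_{t+1}$ and $H_t=M_t(\phi_t)$. The sequence $(\phi_t)$ is the optimal refinement of the current policy. Multiplying a potential by a constant changes neither the algorithm nor the assumptions. We choose these constants, backwards in time, so that $\inf H_t=1$ for every $t$. In particular $H_0=1$.

\begin{lem}\label{lem:norm}
We have $|\log H_t|+|\log G_t|\le C\eps$. There is $c_0=c_0(\kappa)>0$ such that, of any two consecutive times in $[0:T]$, at least one satisfies $\Var_{\lambda_t}(\phi_t)\ge c_0\eps^2$. We call such times good.
\end{lem}

\begin{proof}
For bounded $f$, the derivative of $a\mapsto\log M_t(e^{af})(x)$ is the mean of $f$ under the probability measure proportional to $e^{af(y)}M_t(x,dy)$. By A1, this measure dominates $\kappa^{-2}$ times a probability measure that does not depend on $x$. Integrating over $a\in[0,1]$ gives $\osc\log M_t(e^f)\le(1-\kappa^{-2})\osc f$. Hence $\osc\log H_t\le\kappa^3\eps$ by A2 and induction. The bound on $\log G_t$ follows from $H_t=M_t(G_tH_{t+1})$ and A2.

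By A1, $|H_{t+1}-\lambda_{t+1}(\phi_{t+1})|\le\kappa\Var_{\lambda_{t+1}}(\phi_{t+1})^{1/2}$. Since $G_t=\phi_t/H_{t+1}$ and these functions lie between $c$ and $C$,
\[
\Var_{\lambda_t}(G_t)\le C\Var_{\lambda_t}(\phi_t)+C\Var_{\lambda_{t+1}}(\phi_{t+1}).
\]
The left-hand side is at least $c\eps^2$ by A3.
\end{proof}

It follows that, given $\F_t$, the variables $\xi^n=G_t(X_t^n)$ have the following property.
\begin{itemize}
\item[(P)] They are independent and satisfy $|\log\xi^n|\le C\eps$. The law of each dominates $c$ times the uniform distribution on a common interval $J$ of length $\asymp\eps$.
\end{itemize}

The next lemma controls the rounding errors. Expanding the variance of a systematic sample in a Fourier series is a classical idea \cite{Ken}. The additional difficulty here is that the frequencies depend on the sample through $\bar G_t$.

\begin{lem}\label{lem:round}
If $B\subset[1:N]$ is an $\F_t$-measurable interval and $g:\mathsf X\to[-1,1]$ is measurable, then
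\[
\E\bigg[\Big(\sum_{n\in B}(O_t^n-w_t^n)g(X_t^n)\Big)^2\,\bigg|\,\F_t\bigg]\le C|B|.
\]
\end{lem}

\begin{proof}
We work conditionally on $\F_t$ and omit $t$. The case $N=1$ is trivial. Splitting $B$ into at most three intervals, we may assume that $k=|B|\le N/2$. Let $\omega(z)=e^{2\pi\mathrm iz}$ and
\[
F(z)=\sum_{n\in B}g(X^n)\big(\omega(z\xi^n)-1\big)\prod_{m\in B,\,m<n}\omega(z\xi^m).
\]
We have $O^n-w^n=\{S^{n-1}+U\}-\{S^n+U\}$, and the $j$th Fourier coefficient of $u\mapsto\{s+u\}$ is $-\omega(js)/(2\pi\mathrm ij)$ for $j\ne0$. By Parseval's identity, the expectation to be bounded equals
\[
\sum_{j\ne0}(2\pi j)^{-2}\,\E|F(j/\bar G)|^2 .
\]
It suffices to show that $\E|F(j/\bar G)|^2\le Ck$ for each $j\neq0$.

First fix $a\in I=[\inf G,\sup G]$, and put $z=j/a$ and $b=\min(1,|j|\eps)$. As $j$ is an integer, $|\omega(z\xi^n)-1|=|\omega(j(\xi^n/a-1))-1|\le Cb$. The uniform component in (P) gives $|\E\omega(z\xi^n)|\le1-cb^2$. In the expansion of $\E|F(z)|^2$, each diagonal term is at most $Cb^2$. By independence, the term indexed by $n<m$ has modulus at most $Cb^2(1-cb^2)^{m-n-1}$. Hence $\E|F(z)|^2\le Ck$.

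Let $V=\sum_{n\in B}\xi^n$, $V'=\sum_{n\notin B}\xi^n$ and $\varsigma=\eps\sqrt N$. By Hoeffding's lemma, $\E e^{\pm(V-\E V)/\varsigma}\le C$, and likewise for $V'$. Tilting the law of the sample by $e^{\pm(V-\E V)/\varsigma}$ preserves independence and changes each marginal density by a factor between $c$ and $C$. It therefore preserves (P), and the preceding argument gives
\begin{equation}\label{eq:tilt}
\E\big[|F(j/a)|^2e^{|V-\E V|/\varsigma}\big]\le Ck,\qquad a\in I.
\end{equation}

By (P), each $\xi^n$ with $n\notin B$ can be generated by tossing a coin with success probability $c$, and drawing uniformly from $J$ on success. There are at least $N/2$ such coins. Let $\Omega$ be the event that the number of successes is at least half its mean, so that $\Prob(\Omega^c)\le e^{-cN}$. Condition on the coins and on the values drawn after failures. On $\Omega$, the sum $V'$ then has a log-concave density with variance $\asymp\varsigma^2$. Its conditional mean $m'$ satisfies $\E e^{|m'-\E V'|/\varsigma}\le C$ by Jensen's inequality. So (F1) yields, with $c\le1$,
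\[
\Prob(V'\in dx,\ \Omega)\le C\varsigma^{-1}e^{-c|x-\E V'|/\varsigma}\,dx .
\]
The pair $(V',\Omega)$ is independent of $(X^n)_{n\in B}$, and $N\bar G=V+V'\in NI$. Therefore
\[
\E\big[|F(j/\bar G)|^2;\Omega\big]\le\frac C\varsigma\int_{NI}e^{-c|x-\E V-\E V'|/\varsigma}\,\E\big[|F(jN/x)|^2e^{|V-\E V|/\varsigma}\big]\,dx\le Ck
\]
by \eqref{eq:tilt}. The event $\Omega^c$ contributes at most $4k^2e^{-cN}\le Ck$.
\end{proof}

Fix a time $s$ and an $\F_s$-measurable interval $B_s$. Its family $B_t$ remains an interval, because each $A_t$ is non-decreasing. For $t\ge s$, define
\[
\Lambda_t=\prod_{u=s}^{t-1}\bar G_u,\qquad Y_t=\Lambda_t\sum_{n\in B_t}H_t(\check X_t^n),\qquad\delta_t=\sum_{n\in B_t}(w_t^n-1).
\]
The process $Y$ is the share of one family in the martingale that underlies the unbiasedness of SMC \cite{DM,CL}. Let $h(z)=\{z\}(1-\{z\})$. This function is $1$-Lipschitz, with $|z|-z^2\le h(z)\le|z|$ and $h(z)\ge\frac12\dist(z,\mathbb Z)$.

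\begin{lem}\label{lem:mart}
The process $Y$ is an $(\F_t)$-martingale. Its increments have the form
\[
Y_{t+1}-Y_t=\Lambda_t\alpha_t+\Lambda_{t+1}(\beta_t+\gamma_t),
\]
where
\begin{equation}\label{eq:incr}
|\beta_t|\le1,\qquad\E[\beta_t^2\mid\F_t^+]=h(\delta_t),\qquad\E[\alpha_t^2+\gamma_t^2\mid\F_t]\le C\eps^2K_t .
\end{equation}
If $t$ is good and $K_t\le N/2$, then
\begin{equation}\label{eq:lowvar}
\E[(Y_{t+1}-Y_t)^2\mid\F_t]\ge c\Lambda_t^2\big(\eps\sqrt{K_t}+\eps^2K_t\big).
\end{equation}
\end{lem}

\begin{proof}
Since $Y_{t+1}=\Lambda_{t+1}\sum_{n\in B_t}O_t^nH_{t+1}(X_t^n)$, the decomposition holds with
\begin{gather*}
\alpha_t=\sum_{n\in B_t}\big(\phi_t(X_t^n)-H_t(\check X_t^n)\big),\qquad
\beta_t=\sum_{n\in B_t}(O_t^n-w_t^n),\\
\gamma_t=\sum_{n\in B_t}(O_t^n-w_t^n)\big(H_{t+1}(X_t^n)-1\big).
\end{gather*}
Given $\F_t$, the summands of $\alpha_t$ are independent, centred and bounded by $C\eps$. Given $\F_t^+$, the variables $\beta_t$ and $\gamma_t$ are centred. The sum $K_{t+1}=\sum_{n\in B_t}O_t^n$ telescopes, so it equals $K_t+\delta_t$ rounded up or down without bias. This gives the claims about $\beta_t$. The bound on $\gamma_t$ follows from Lemmas \ref{lem:norm} and \ref{lem:round}.

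For \eqref{eq:lowvar}, condition on $\F_t$ and let $1\le k=K_t\le N/2$. Define $V,V'$ as in the previous proof, with $B=B_t$, so that $\delta_t=NV/(V+V')-k$. Let $\tilde\delta$ be obtained on replacing $V$ by an independent copy $\tilde V$. As $V'\asymp N$,
\[
|\delta_t-\tilde\delta|=\frac{NV'\,|V-\tilde V|}{(V+V')(\tilde V+V')}\asymp|V-\tilde V| .
\]
By (P), $\E(V-\tilde V)^2\asymp\eps^2k$ and $\E(V-\tilde V)^4\le C\eps^4k^2$. H\"older's inequality gives $\E|V-\tilde V|\ge c\eps\sqrt k$. Since $\dist(z,\mathbb Z)\ge|z|-2z^2$ for all real $z$,
\[
4\,\E h(\delta_t)\ge\E\dist(\delta_t-\tilde\delta,\mathbb Z)\ge c\eps\sqrt k-C\eps^2k .
\]
Thus $\E(\beta_t+\gamma_t)^2\ge\frac12\E\beta_t^2-\E\gamma_t^2\ge c\eps\sqrt k-C\eps^2k$. At a good time, A1 also gives $\E\alpha_t^2\ge c\eps^2k$. The two parts of the increment are orthogonal, so its variance divided by $\Lambda_t^2$ is at least each of $c\eps^2k$ and $c\eps\sqrt k-C\eps^2k$. A suitable convex combination of these bounds is \eqref{eq:lowvar}.
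\end{proof}

For the family $B_s=[1:N]$, write $W_t=Y_t/Y_s$. In this case $\beta_t=0$, and $Y_t\ge N\Lambda_t$. So \eqref{eq:incr} gives $\E[W_{t+1}^2\mid\F_t]\le(1+C\eps^2/N)W_t^2$. For $\eta\in(0,1/2]$, let
\[
\tau=\tau(s,\eta)=\min\{t\ge s:|W_t-1|>\eta\},\qquad\min\emptyset=\infty .
\]
Doob's inequality yields
\begin{equation}\label{eq:tau}
\Prob(\tau\le s+r\mid\F_s)\le\frac{C\eps^2r}{\eta^2N},
\end{equation}
the bound being trivial when $\eps^2r>N$. By Lemma \ref{lem:norm}, $|\log(W_t/\Lambda_t)|\le C\eps$ and $|\log\bar G_t|\le C\eps$. Hence every family satisfies, for $t\le\tau$,
\begin{equation}\label{eq:compare}
\Lambda_t\asymp1,\qquad Y_t\asymp K_t,\qquad|\Lambda_t-1|\le C(\eta+\eps),\qquad|Y_t-K_t|\le C(\eta+\eps)K_t .
\end{equation}
When several families are considered together, we distinguish them by a superscript $i$.

\section{Proofs of Section \ref{sec:order}}\label{app:order}

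\begin{lem}\label{lem:ext}
Let $B_s^i$ be disjoint $\F_s$-measurable intervals, let $2\le r\le T+1-s$, and let $D$ be the number of their families that are non-empty at time $s+r$. Put $\tau=\tau(s,1/2)$ and $z=N^{-1}\E[(D-1)_+;\tau>s+r]$. Then
\[
r\big(\eps z^2+\eps^2z^{3/2}\big)\le\frac CN\,\E\sum_i\sqrt{K_s^i}.
\]
The same holds with all expectations conditioned on $\F_{s'}$, for any $s'\le s$.
\end{lem}

\begin{proof}
Each process $(Y^i_{t\wedge\tau})^{1/2}$ is a non-negative supermartingale, with initial value at most $C(K_s^i)^{1/2}$. Let $t\in[s:s+r-1]$ be good and suppose that $t<\tau$. For a family with $1\le K_t\le N/2$ we have $Y_{t+1}\le CY_t$. So \eqref{eq:lowvar} and \eqref{eq:compare} give
\[
\sqrt{Y_t}-\E\big[\sqrt{Y_{t+1}}\mid\F_t\big]
=\frac{\E[(\sqrt{Y_{t+1}}-\sqrt{Y_t})^2\mid\F_t]}{2\sqrt{Y_t}}
\ge c\Big(\frac\eps{K_t}+\frac{\eps^2}{\sqrt{K_t}}\Big).
\]
At most one family is larger than $N/2$, so this applies to at least $d=(D-1)_+$ families. Their sizes sum to at most $N$. By convexity, the right-hand sides therefore sum to at least $c(\eps d^2/N+\eps^2d^{3/2}/\sqrt N)$. There are at least $r/3$ good times in $[s:s+r-1]$. Summing over them, taking expectations and applying Jensen's inequality proves the claim.
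\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:order}]
Let $p(r)$ be the least constant such that $\E[D_{s,s+r}\mid\F_s]\le Np(r)$ almost surely for all $s\le T+1-r$. We prove the stronger statement
\begin{equation}\label{eq:upper}
p(r)\le C\big(1/N+1/\ell(r)\big).
\end{equation}
We first show by induction on $r$ that $p(r)\le C_1/\ell(r)$ whenever $\ell(r)\le c_1N$, for suitable constants $c_1\le1$ and $C_1\ge3$. This is trivial if $\ell=\ell(r)\le3$. Otherwise $r\ge4$, and $r'=\lfloor r/2\rfloor$ satisfies $p(r')\le C_1/\ell(r')\le3C_1/\ell$.

Apply Lemma \ref{lem:ext} from time $s+r'$ to time $s+r$, conditionally on $\F_s$, to the families founded by single particles at time $s$. By the Cauchy--Schwarz inequality, $\sum_i(K_{s,s+r'}^i)^{1/2}\le(ND_{s,s+r'})^{1/2}$. Hence
\[
r\big(\eps z^2+\eps^2z^{3/2}\big)\le C\sqrt{C_1/\ell}.
\]
Either $\eps r=\ell^{3/2}$ or $\eps^2r=\ell$. So if $z\ell\ge1$, the left-hand side is at least $(z\ell)^{3/2}\ell^{-1/2}$. It follows in all cases that $z\ell\le CC_1^{1/3}$. On the event $\tau(s+r',1/2)\le s+r$, we bound $D_{s,s+r}$ by $D_{s,s+r'}$ and use \eqref{eq:tau}. As $\eps^2r\le\ell\le c_1N$, we obtain
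\[
\ell\,p(r)\le\frac\ell N+CC_1^{1/3}+\frac{C\eps^2r}N\,\ell\,p(r')\le1+CC_1^{1/3}+Cc_1C_1 .
\]
Here $C$ does not depend on $c_1$ or $C_1$. The right-hand side is at most $C_1$ if $c_1$ is small and $C_1$ is large, which closes the induction.

Now let $\ell(r)>c_1N$. If $c_1N<1$, then $p(r)\le1\le C/N$. Otherwise let $r'\ge1$ be the largest integer with $\ell(r')\le c_1N$. Then $\ell(r')\ge c_1N/2$, and $p(r)\le p(r')\le C/N$. This proves \eqref{eq:upper}.
\end{proof}

For the lower bound, we need to know that the states within a family are well spread. Let $\pi_0=M_0(x,\cdot)$ and $\pi_{t+1}=\pi_tM_{t+1}$. For the $N$ families founded by single particles at time $s$, put
\[
q_t=\sum_i\E\sqrt{K_t^i},\qquad
e_t=\sup_{\osc f\le1}\ \sum_i\E\Big|\sum_{n\in B_t^i}\big(f(X_t^n)-\pi_t(f)\big)\Big| .
\]

\begin{lem}\label{lem:disc}
If $t\in[s:T]$ and $\ell(t-s)\le N$, then
\[
q_t\le CN\ell(t-s)^{-1/2},\qquad e_t\le CN\big(\ell(t-s)^{-1/2}+\eps\big),\qquad\sum_i\E|\delta_t^i|\le C\eps e_t .
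\]
Moreover, $\E|\sum_{n=1}^N(f(X_t^n)-\pi_t(f))|\le C(\sqrt N+\eps N)\osc f$ for all $t\in[0:T]$ and bounded $f$.
\end{lem}

\begin{proof}
The first bound follows from $q_t\le(N\E D_{s,t})^{1/2}$ and \eqref{eq:upper}. For $\osc f\le1$, let $g=M_{t+1}(f)-\pi_{t+1}(f)$, so that $\pi_t(g)=0$ and $|g|\le\osc g\le\rho$. For each family,
\begin{align*}
\sum_{n\in B_{t+1}}\big(f(X_{t+1}^n)-\pi_{t+1}(f)\big)
={}&\sum_{n\in B_{t+1}}\big(f(X_{t+1}^n)-M_{t+1}(f)(\check X_{t+1}^n)\big)\\
&+\sum_{n\in B_t}(O_t^n-1)g(X_t^n)+\sum_{n\in B_t}g(X_t^n).
\end{align*}
Given $\F_{t+1}$, the first sum on the right is centred with variance at most $K_{t+1}$. As $O_t^n$ is an unbiased rounding of $w_t^n$,
\begin{equation}\label{eq:death}
\E|O_t^n-1|=\E|w_t^n-1|\le C\eps .
\end{equation}
Hence $e_{t+1}\le q_{t+1}+C\eps N+\rho e_t$, with $e_s\le N=q_s$. Iterating, and using $\ell(u+j)\le(1+j)\ell(u)$ for integers $u,j\ge0$, gives the bound on $e_t$. The same recursion for the single family $[1:N]$, started at time $0$ from a value at most $\sqrt N$, gives the last claim.

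Finally, let $g=G_t-\pi_t(G_t)$, so that $\osc g\le C\eps$. Then
\begin{equation}\label{eq:delta}
\bar G_t\,\delta_t^i=\sum_{n\in B_t^i}g(X_t^n)-\frac{K_t^i}N\sum_{n=1}^Ng(X_t^n).
\end{equation}
The families partition $[1:N]$, so $\sum_i|\delta_t^i|\le C\sum_i|\sum_{n\in B_t^i}g(X_t^n)|$. This gives the third bound.
\end{proof}

We have $\eps\sum_{u=0}^{r-1}\ell(u)^{-1/2}\le1+\frac32(\eps r)^{2/3}$. So Lemma \ref{lem:disc} and \eqref{eq:incr} imply, for $\ell(r)\le N$, that
\begin{equation}\label{eq:total}
\sum_{t=s}^{s+r-1}\Big(\eps q_t+\sum_i\E(\beta_t^i)^2\Big)\le CN\ell(r).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:order}]
Let $\ell=\ell(t-s)$ and $\tau=\tau(s,1/2)$. Since $D_{s,t}\ge1$, we may assume that $\ell\le cN$, with $c\le1$ so small that $\Prob(\tau>t)\ge1/2$ by \eqref{eq:tau}. By \eqref{eq:incr}, \eqref{eq:compare} and \eqref{eq:total},
\[
\E\Big[\sum_i(K_t^i)^2;\tau>t\Big]\le C\sum_i\E(Y_{t\wedge\tau}^i)^2\le C\big(N+N\ell+\eps^2N(t-s)\big)\le CN\ell .
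\]
Also $N=\sum_iK_t^i\le(D_{s,t}\sum_i(K_t^i)^2)^{1/2}$. Taking expectations on $\{\tau>t\}$ and using the Cauchy--Schwarz inequality gives $N^2/4\le CN\ell\,\E D_{s,t}$.
\end{proof}

\section{Proofs of Section \ref{sec:limit}}\label{app:limit}

We compare a family with a diffusion whose variance is proportional to the square root of its position. This diffusion is a power of a Bessel process, and limits of this kind are classical for Markov chains \cite{Lam}. Here the variance takes that form only after averaging over the states of the particles, which is the purpose of Lemma \ref{lem:avg}.

Throughout this section $r=T+1$, and the families are those founded by single particles at time $0$. Since $\nu_t\ge\lambda_t/\kappa$, we have $\sigma_t\asymp\eps$. The assumptions of Theorem \ref{thm:limit} then give
\[
L\asymp\ell(r)\asymp(\eps r)^{2/3},\qquad L\to\infty,\qquad L=o(N),\qquad\eps\sqrt L\to0,\qquad\eps^2r=o(L).
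\]
Choose $\eta\to0$ with $\eps^2r/(\eta^2N)\to0$, and let $\tau=\tau(0,\eta)$. Then $\Prob(\tau\le r)\to0$. Moreover, for fixed $\theta\in(0,1)$ and uniformly in $t\in[\theta r,r]$,
\begin{equation}\label{eq:bad}
\E[D_{0,t};\tau\le r]=o(N/L).
\end{equation}
To see this, let $t'=\lfloor t/2\rfloor$. If $\tau\le r$, then $\tau(0,\eta/3)\le t'$ or $\tau(t',\eta/3)\le r$. Bound $D_{0,t}$ by $D_{t',t}$ in the first case and by $D_{0,t'}$ in the second. In both cases, conditioning on $\F_{t'}$ and applying \eqref{eq:tau} and \eqref{eq:upper} gives \eqref{eq:bad}.

\begin{lem}\label{lem:avg}
Fix $\theta\in(0,1)$. Uniformly in $t\in[\theta r,T]$, and in functions $\chi:[0,\infty)\to\mathbb R$ with a common bound and a common $\frac12$-H\"older constant,
\[
\sum_i\E\Big[\one_{\{t<\tau\}}\,\chi(Y_t^i/L)\Big(h(\delta_t^i)-\sigma_t\sqrt{2Y_t^i/\pi}\Big)\Big]=o\big(\eps N/\sqrt L\big).
\]
\end{lem}

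\begin{proof}
Constants in this proof may depend on $\theta$ and on the bounds for $\chi$. Call a quantity negligible if it is $o(\eps N/\sqrt L)$. Choose integers $m\to\infty$ with $m\eps\sqrt L\to0$; then $m=o(r)$. Put $u=t-m$ and $k^i=K_u^i$. By \eqref{eq:upper} and Lemma \ref{lem:disc},
\[
\E D_{0,u}\le CN/L,\qquad q_u+e_u+e_t\le CN/\sqrt L .
\]

\emph{Step 1: removing the last $m$ resampling steps.}
Follow each particle $n$ at time $u$ through successive first children. If this line dies, continue it by auxiliary independent draws from the Markov kernels. Let $\tilde X^n$ be its position at time $t$. Distinct living lines occupy distinct indices, so at each step all lines move independently according to the kernel. Hence, given $\F_u^+$, the $\tilde X^n$ are independent with laws $P(X_u^n,\cdot)$, where $P=M_{u+1}\cdots M_t$.

Let $\Delta$ be the number of lines that die. By \eqref{eq:death}, $\E\Delta\le Cm\eps N$. Exactly $\Delta$ particles at time $t$ lie on none of the lines. So, for bounded $g$,
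\begin{equation}\label{eq:couple}
\sum_i\Big|\sum_{n\in B_t^i}g(X_t^n)-\sum_{n\in B_u^i}g(\tilde X^n)\Big|\le2\Delta\sup|g| .
\end{equation}
Take $g=G_t-\pi_t(G_t)$ and put $\Xi^i=\sum_{n\in B_u^i}(g(\tilde X^n)-P(g)(X_u^n))$. Note that $\pi_u(P(g))=0$ and $\osc P(g)\le C\rho^m\eps$. From \eqref{eq:delta}, \eqref{eq:couple} and Lemma \ref{lem:disc},
\begin{equation}\label{eq:xi}
\sum_i\E|\delta_t^i-\Xi^i|\le C\eps\big(\eps e_t+(\sqrt N+\eps N)+m\eps N+\rho^me_u\big).
\end{equation}
The four terms account for the factor $\bar G_t$, the population sum in \eqref{eq:delta}, the coupling and the centring. All are negligible.

\emph{Step 2: Gaussian approximation.}
In total variation, $\|P(x,\cdot)-\pi_t\|\le\rho^m$. Also $\|\nu_{j+1}-\pi_{j+1}\|\le\rho(\|\nu_j-\pi_j\|+C\eps)$, so $\|\nu_t-\pi_t\|\le C\eps$. Since $|G_t-1|\le C\eps$ and $\sigma_t\asymp\eps$, the variance of $G_t$ under $P(x,\cdot)$ is $\sigma_t^2(1+o(1))$, uniformly in $x$. Put
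\[
R^i=h(\Xi^i)-\sigma_t\sqrt{2k^i/\pi}.
\]
Then $R^i=0$ if $k^i=0$, and $\sum_i\E(R^i)^2\le C\eps^2N$. By (F2) and the inequality $|h(z)-|z||\le z^2$,
\[
\big|\E[R^i\mid\F_u^+]\big|\le o(\eps)\sqrt{k^i}+C\eps\one_{\{k^i>0\}}+C\eps^2k^i .
\]
The expected sum of the right-hand sides is $o(\eps)q_u+C\eps\E D_{0,u}+C\eps^2N$. Hence $\sum_i\E[\chi(k^i/L)R^i]$ is negligible.

\emph{Step 3: returning to time $t$.}
By \eqref{eq:compare}, and \eqref{eq:couple} with $g=1$,
\begin{equation}\label{eq:close}
\sum_i\E\big[|Y_t^i-k^i|;t<\tau\big]\le C(\eta+\eps+m\eps)N=o(N).
\end{equation}
Only the $D_{0,u}$ families with $k^i>0$ contribute to this sum. The Cauchy--Schwarz inequality therefore gives $\sum_i\E[|\sqrt{Y_t^i}-\sqrt{k^i}|;t<\tau]=o(N/\sqrt L)$. Together with \eqref{eq:xi}, this shows that the sum in the lemma differs negligibly from $\sum_i\E[\one_{\{t<\tau\}}\chi(Y_t^i/L)R^i]$. Next, the H\"older property, \eqref{eq:close} and \eqref{eq:bad} give
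\[
\sum_i\E\Big[\big(\one_{\{t<\tau\}}\chi(Y_t^i/L)-\chi(k^i/L)\big)^2;k^i>0\Big]=o(N/L).
\]
Since $\sum_i\E(R^i)^2\le C\eps^2N$, the Cauchy--Schwarz inequality allows us to replace $\one_{\{t<\tau\}}\chi(Y_t^i/L)$ by $\chi(k^i/L)$ at negligible cost. Step 2 completes the proof.
\end{proof}

For $a>0$ and $y\ge0$, define
\[
\Phi(a,y)=\frac1{\Gamma(5/3)}\int_0^{ya^{-2/3}}e^{-z^{3/2}}\,dz .
\]
Direct differentiation gives $\partial_a\Phi=\frac49\sqrt y\,\partial_y^2\Phi$. For $y>0$, we have $\Phi(a,y)\to1$ as $a\to0$. When $a$ ranges over a compact subset of $(0,\infty)$, the derivatives $\partial_y\Phi$ and $\partial_y^2\Phi$ are bounded, and $\partial_y^2\Phi$ is uniformly Lipschitz in $a$ and uniformly $\frac12$-H\"older in $y$. Let $b_t=\sigma_t/\sum_{u=0}^T\sigma_u$, so that $b_t\asymp1/r$.

\begin{lem}\label{lem:heat}
For fixed $a>0$, uniformly in $t_1\in[0:r]$,
\[
\frac LN\,\E\sum_i\Phi(a,K_{t_1}^i/L)=\frac1{\Gamma(5/3)}\Big(a+\sum_{t<t_1}b_t\Big)^{-2/3}+o(1).
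\]
\end{lem}

\begin{proof}
Constants in this proof may depend on $a$. Put $a_t=a+\sum_{u=t}^{t_1-1}b_u\in[a,a+1]$. For an array $(Z_t^i)$, write $\langle Z\rangle=\E\sum_{t<t_1\wedge\tau}\sum_iZ_t^i$. Let $\zeta_t^i=Y_{t+1}^i-Y_t^i-\beta_t^i$. By Lemma \ref{lem:mart}, \eqref{eq:compare} and \eqref{eq:total},
\begin{equation}\label{eq:brackets}
\langle\beta^2\rangle+\eps\langle\sqrt Y\rangle\le CNL,\qquad\langle\zeta^2\rangle\le C\eps^2rN+C(\eta+\eps)^2NL=o(NL).
\end{equation}
Let $\chi_t=\partial_y^2\Phi(a_{t+1},\cdot)$. By the definition of $L$, we have $\frac89b_tL^{3/2}=\sigma_t\sqrt{2/\pi}$. Taylor's formula and the equation for $\Phi$ therefore give, for each family,
\begin{align*}
\Phi(a_{t+1},Y_{t+1}/L)-\Phi(a_t,Y_t/L)
={}&\partial_y\Phi(a_{t+1},Y_t/L)\,\frac{Y_{t+1}-Y_t}L\\
&+\frac{\chi_t(Y_t/L)}{2L^2}\Big((\beta_t+\zeta_t)^2-\sigma_t\sqrt{2Y_t/\pi}\Big)+\mathcal E_t .
\end{align*}
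With $y=|\beta_t+\zeta_t|/L$, and since $|\beta_t|\le1$, the remainder satisfies
\[
|\mathcal E_t|\le C\min(y^2,y^{5/2})+Cb_t^2\sqrt{Y_t/L}\le C\big(L^{-5/2}\beta_t^2+L^{-2}\zeta_t^2+r^{-2}\sqrt{Y_t/L}\big).
\]

We apply $\langle\cdot\rangle$ to the expansion. The first term vanishes by the martingale property. By \eqref{eq:brackets} and $\eps r\asymp L^{3/2}$, we have $\langle|\mathcal E|\rangle=o(N/L)$. In the second term, \eqref{eq:brackets} and the Cauchy--Schwarz inequality let us replace $(\beta_t+\zeta_t)^2$ by $\beta_t^2$ at a cost of $o(N/L)$. Conditioning on $\F_t^+$ then replaces $\beta_t^2$ by $h(\delta_t)$. By \eqref{eq:total}, the times $t<\theta r$ contribute at most $C(\theta^{2/3}+o(1))N/L$ in absolute value, with $C$ independent of $\theta$. By Lemma \ref{lem:avg}, the other times contribute $L^{-2}r\cdot o(\eps N/\sqrt L)=o(N/L)$. As $\theta$ is arbitrary and $Y_0^i=1$,
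\[
\E\sum_i\Phi(a_{t_1\wedge\tau},Y^i_{t_1\wedge\tau}/L)=N\Phi(a_0,1/L)+o(N/L)=\frac NL\Big(\frac{a_0^{-2/3}}{\Gamma(5/3)}+o(1)\Big).
\]

It remains to replace the sum on the left by $\sum_i\Phi(a,K_{t_1}^i/L)$. Since $\partial_y\Phi$ is bounded, \eqref{eq:compare} shows that both sums are always at most $CN/L$, and that they differ by at most $C(\eta+\eps)N/L$ on $\{\tau>r\}$. This event has probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $Q(x)$ be the left-hand side of \eqref{eq:weibull}. It is non-increasing, and bounded by $C$ by Theorem \ref{thm:order}. By Fubini's theorem, the left-hand side of Lemma \ref{lem:heat} with $t_1=r$ equals $\int_0^\infty\partial_y\Phi(a,x)Q(x)\,dx$. Hence, for each $a>0$,
\[
\int_0^\infty e^{-x^{3/2}/a}Q(x)\,dx\longrightarrow(1+1/a)^{-2/3}=\int_0^\infty e^{-x^{3/2}/a}\,\frac{e^{-x^{3/2}}}{\Gamma(5/3)}\,dx .
\]
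These integrals are Laplace transforms in the variable $x^{3/2}$. Helly's selection theorem, dominated convergence and uniqueness of Laplace transforms give \eqref{eq:weibull} for all $x>0$. By monotonicity, also $\liminf Q(0)\ge1/\Gamma(5/3)$.

For the reverse inequality we must rule out an excess of very small families. Fix $a,x>0$ and a small $\theta>0$, and let $t_1=\lfloor(1-\theta)r\rfloor$. Eventually $\sum_{t<t_1}b_t\ge1-C\theta$. By Lemma \ref{lem:heat}, the expected number of families with $K_{t_1}^i>xL$ is at most
\[
\frac NL\Big(\frac{(1-C\theta)^{-2/3}}{\Gamma(5/3)\,\Phi(a,x)}+o(1)\Big).
\]
Apply Lemma \ref{lem:ext} to the other families, from time $t_1$ to time $r$. For these, $\E\sum_i(K_{t_1}^i)^{1/2}\le\sqrt{xL}\,\E D_{0,t_1}\le CN\sqrt{x/L}$. Hence $\theta r\eps z^2\le C\sqrt{x/L}$, that is, $z\le Cx^{1/4}\theta^{-1/2}/L$. By \eqref{eq:tau}, the expected number of these families that survive to time $r$ is at most
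\[
1+Nz+\frac{C\eps^2r}N\,\E D_{0,t_1}\le\frac NL\big(Cx^{1/4}\theta^{-1/2}+o(1)\big).
\]
The constants $C$ in the last two displays depend only on $\kappa$. Add the two bounds and take the upper limit. Letting $a\to0$, then $x\to0$, then $\theta\to0$ gives $\limsup Q(0)\le1/\Gamma(5/3)$. This proves \eqref{eq:weibull} for $x=0$. Formula \eqref{eq:constant} follows from $L=(81/(32\pi))^{1/3}(\sum_t\sigma_t)^{2/3}$ and $\Gamma(5/3)=\frac23\Gamma(2/3)$.
\end{proof}

\section{Proofs of Section \ref{sec:opt}}

The first part builds on the familiar one-step optimality of unbiased rounding; see, for example, \cite{CrL}. Systematic resampling achieves this optimum for all families at once, and the advantage persists over time because concavity is preserved.

\begin{proof}[Proof of Proposition \ref{prop:opt}]
Under any rule, the vector $(w_t^n)_{n\in[1:N]}$ is independent of $\F_t$, and its law is exchangeable and does not depend on the rule. We extend functions on $[0:N]$ to $[0,N]$ by linear interpolation. Put $f_{T+1}=f$ and $f_t(k)=\E f_{t+1}(S_t^k)$ for $k\in[0:N]$. By exchangeability, the second difference $f_t(k+2)-2f_t(k+1)+f_t(k)$ equals
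\[
\E\big[f_{t+1}(S_t^k+w_t^{k+1}+w_t^{k+2})-f_{t+1}(S_t^k+w_t^{k+1})-f_{t+1}(S_t^k+w_t^{k+2})+f_{t+1}(S_t^k)\big].
\]
This is non-positive if $f_{t+1}$ is concave, so every $f_t$ is concave. For any family and any unbiased rule, Jensen's inequality gives
\[
\E[f_{t+1}(K_{t+1})\mid\F_t]\le\E\Big[f_{t+1}\Big(\sum_{n\in B_t}w_t^n\Big)\,\Big|\,\F_t\Big]=f_t(K_t).
\]
Hence $\E\sum_if(K_{0,T+1}^i)\le Nf_0(1)$. Under steps 3 and 4, each family founded by a single particle is an interval, so $K_{t+1}$ is $\sum_{n\in B_t}w_t^n$ rounded up or down. As $f_{t+1}$ is affine between consecutive integers, equality holds at every step. The choice $f(k)=\min(k,1)$ gives the claim about $D_{0,T+1}$.

For the second part we may take $N\ge2$. The shuffled vectors $A_0,\ldots,A_T$ are independent, and each is exchangeable. Since $w_t^n\le e^{\kappa\eps}\le2$, each particle has at most two offspring. It has exactly two with probability
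\[
p_t=\E(w_t^1-1)_+=\tfrac12\E|w_t^1-1|\ge\tfrac14\E|w_t^1-w_t^2|\ge c\eps ,
\]
where the last inequality follows from (P). Two given entries of $A_t$ thus coincide with probability $2p_t/(N-1)$, and no three coincide. Therefore
\[
\E[D_{t,T+1}\mid D_{t+1,T+1}=d]=d-p_t\,\frac{d(d-1)}{N-1}.
\]
Let $z_t=(\E D_{t,T+1}-1)/(N-1)$. Jensen's inequality gives $z_t\le z_{t+1}-p_tz_{t+1}^2\le z_{t+1}/(1+p_tz_{t+1})$. As $z_{T+1}=1$, we conclude that $z_0\le1/(1+\sum_tp_t)$, which proves the claim.
\end{proof}

\end{document}
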